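# A Frequency Sampling Approach for Solving the $\ell_1$ Multiblock Problem with Zeros on the Unit Circle

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give converging upper and lower bounds for the discrete-time multiblock $\ell_1$ problem with arbitrary stable rational data. Zeros on the unit circle are allowed, and an optimal controller need not exist. The method takes these zeros and their multiplicative relations as input. Let $d$ be the rank of the group they generate. For a fixed problem, a linear program of size $O(\epsilon^{-1}+\epsilon^{-d/2})$ yields a lower bound and a stabilizing controller of order $O(\epsilon^{-1}+\epsilon^{-d/2})$ whose cost is within $\epsilon$ of that bound. For every $d\ge2$ there is a problem on which this controller order is necessary, up to a constant factor. Combined with a quadratic program, the method produces a sequence of Youla parameters that converges in the $\ell_1$ norm exactly when an optimal parameter exists. Neither well-posedness nor passage to a subsequence is needed.**

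***Index Terms*—Controller order, $\ell_1$ control, linear programming, quadratic programming, unit circle zeros.**

## I. Introduction

A multiblock $\ell_1$ problem has infinitely many variables and constraints, so its optimal cost $\mu^o$ is usually known only through bounds from finite programs. We first review what the existing programs certify, with attention to zeros on the unit circle. Such zeros appear, for instance, when the disturbances fail to excite an integrator or an undamped mode of the plant.

$Q$-design [2] restricts the Youla parameter to finite impulse response (FIR) systems. Its upper bounds always converge, but it gives no lower bound. Section V shows that, with zeros on the circle, this convergence can be arbitrarily slow.

The finitely many equations (FME) and delay augmentation methods [3]–[5] supply lower bounds. Their standard convergence theory excludes zeros on the circle. The exclusion matters: in Section V the FME bounds stay below $2$ or equal to it, while $\mu^o=5/2$.

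The scaled-$Q$ method [6] restricts the $\ell_1$ norm of the Youla parameter and brackets the value of the restricted problem. This value equals $\mu^o$ only when an optimal parameter exists and obeys the restriction.

Our starting point is the method of Elia and Dahleh [1], which measures the first $N$ samples of the closed loop in $\ell_1$ and the rest in $\mathcal H_2$. Under rank assumptions that exclude zeros on the circle, they prove that their upper and lower bounds converge, without giving a rate. Under an additional well-posedness and rank hypothesis, they prove norm convergence of a subsequence of solutions.

For scalar problems with zeros on the circle, Vidyasagar [7] extended the duality theory, showed that an optimal controller need not exist, and studied minimizing sequences. Scalar existence questions are also treated in [8]. A recent finite-horizon reduction of a related sparse control problem [9] handles eigenvalues on the circle by adding an exponential weight, which changes the cost. We know of no earlier finite programs whose lower bounds converge to $\mu^o$ for all multiblock problems with such zeros.

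This paper obtains the conclusions of [1] without its rank and well-posedness assumptions, using different programs. The gap between the bounds is estimated explicitly (Theorem 4.2). The resulting controller order is optimal in the worst case when the zeros generate a group of rank $d\ge2$ (Theorem 4.3). The whole sequence of solutions converges in norm whenever an optimal solution exists (Theorems 4.4 and 4.5). In exchange, we need a polynomial factorization of the data, which [1] avoids.

The idea is easiest to see for a scalar closed loop. The powers of the zeros place each time instant on a compact group, so the tail of the closed loop becomes a signed measure on that group. The Fourier coefficients of this measure are frequency response samples of the tail, taken at products of the zeros. Finitely many of them give a lower estimate of the $\ell_1$ norm of the tail. Conversely, lightly damped oscillators at the same frequencies nearly attain the estimate. Their number does not depend on how fast the powers of the zeros equidistribute, so no Diophantine condition is needed.

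Several ingredients are borrowed. The split into head and tail is from [1], and bounding a parameter to control a relaxation is from [6]. The compact group is a familiar tool for linear recurrences [10], and the smoothing kernel is that of Fejér and Korovkin [11]. The penalty used for norm convergence is the elastic net, whose compactness argument is standard [12].

Section II sets up the problem and Section III defines the programs. Their convergence is the subject of Section IV. Two examples follow in Section V, and Section VI lists what remains open.

## II. Notation and Problem Setup

Sequences are real and indexed by $t\ge0$ unless stated otherwise. We write $x[t]$ for a sample and $x(\lambda)=\sum_t x[t]\lambda^t$ for the transform. Products of sequences are convolutions. The norms $|x|_1$ and $|x|_2$ are taken over all samples of all entries. For an $n_z\times n_w$ closed loop,

$$\|\Phi\|_{(i)}=\sum_j|\Phi_{ij}|_1,\qquad \|\Phi\|_1=\max_i\|\Phi\|_{(i)} .$$

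The operator $P_N$ sets the samples with $t\ge N$ to zero. A rational function is *stable* if it has no pole in $|\lambda|\le1$, and $\deg$ denotes its McMillan degree. The letter $C$ and the symbol $O(\cdot)$ involve constants that depend only on the problem.

*Assumption 2.1:* $H$, $U$ and $V$ are real, rational and stable, and neither $U$ nor $V$ is identically zero.

We study

$$\mu^o=\inf_{Q\in\ell_1}\|H-UQV\|_1. \tag{1}$$

Every stabilizable and detectable finite-dimensional plant without feedthrough from control to measurement leads to stable rational $H,U,V$. A stable rational $Q$ then gives a stabilizing controller whose order is at most $\deg Q$ plus the plant order [3].

Stack the entries of $H$ and of the closed loop into columns, keeping the labels $(i,j)$ and the norm above. Stack $Q$ as well, so that $Q\mapsto UQV$ becomes multiplication by $V^T\otimes U$. Absorb a stable common denominator of this matrix into $Q$. Then

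$$\mu^o=\inf_{Q\in\ell_1}\|H-TQ\|_1 \tag{2}$$

with $T$ polynomial. This change of parameter is an isomorphism of $\ell_1$, and it changes $1+\deg Q$ by at most a constant factor. From now on $Q$ is the new parameter. Let $r$ be the normal rank of $T$. The problem is *one-block* if $r=n_zn_w$.

*Definition 2.1:* $Z$ is the set of points of the unit circle where $T$ has rank less than $r$, and $\Lambda$ is the multiplicative group generated by $Z$. The *rank of the problem* is the torsion-free rank $d$ of $\Lambda$.

The group $\Lambda$ is finitely generated, and its torsion subgroup is cyclic, say of order $h$. We can therefore fix $\xi_l=e^{\mathrm i\theta_l}$ such that every $\omega\in\Lambda$ has a unique expression

$$\omega=e^{2\pi\mathrm i a_0/h}\,\xi_1^{a_1}\cdots\xi_d^{a_d},\qquad a_0\in\mathbb Z/h\mathbb Z,\quad a_1,\dots,a_d\in\mathbb Z. \tag{3}$$

Let $a_*$ be the largest value of $(a_1^2+\dots+a_d^2)^{1/2}$ over $\omega\in Z$. Under the assumptions of [1], $Z$ is empty, and then $h=1$ and $d=a_*=0$.

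*Fact 2.1:* There is a real polynomial factorization $T=GDW$ with the following properties.

1. $G$ has $r$ columns and full column rank on the unit circle.
2. $D=\operatorname{diag}(p_1,\dots,p_r)$, where $p_k(0)=1$ and the zeros of $p_1\cdots p_r$ form the set $Z$.
3. $W$ has a polynomial right inverse $W^+$.

*Proof:* Take the Smith form of $T$. Let $p_k$ collect the unit circle zeros of the $k$th invariant polynomial, and absorb the remaining factors into the left multiplier. □

Let $\nu\ge1$ bound the polynomial degrees of the entries of $G$ and $T$. Choose $g$, $\kappa$ and $R$ so that

$$\|Gq\|_1\le g|q|_1,\qquad \|TQ\|_1\le g|Q|_1,\qquad |q|_1\le\kappa\|Gq\|_1,\qquad R\ge2\kappa\|H\|_1 .$$

The constant $\kappa$ exists because, with $G^\sim(\lambda)=G(1/\lambda)^T$, the left inverse $(G^\sim G)^{-1}G^\sim$ has no pole on the circle. Its two-sided impulse response is therefore summable.

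For an $r$-vector $x\in\ell_1$, put

$$\operatorname{res}(x)=\max\{|x_k(\zeta)|:\ p_k(\zeta)=0\},$$

with value zero if $Z$ is empty. By Lagrange interpolation there is a constant $\beta$ with the following property. Each $x$ admits a real polynomial vector $c$ of bounded degree such that

$$\operatorname{res}(x-c)=0,\qquad |c|_1\le\beta\operatorname{res}(x). \tag{4}$$

Finally, $\eta_N=\|(I-P_{\lceil N/2\rceil})H\|_1$. This number decays geometrically in $N$.

## III. Approximation Method

Let $\mathbb G=(\mathbb Z/h\mathbb Z)\times(\mathbb R/2\pi\mathbb Z)^d$ carry its normalized Haar measure, and let $\tau=(1,\theta_1,\dots,\theta_d)$. For $\omega$ as in (3), define

$$\chi_\omega(x)=\exp\Big(2\pi\mathrm i a_0x_0/h+\mathrm i\sum_{l=1}^d a_lx_l\Big).$$

These are all the characters of $\mathbb G$, and $\chi_\omega(t\tau)=\omega^t$. Every continuous $f$ on $\mathbb G$ satisfies

$$\lim_{\rho\uparrow1}\,(1-\rho)\sum_{t\ge0}\rho^tf(t\tau)=\int_{\mathbb G}f. \tag{5}$$

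Indeed, for $f=\chi_\omega$ the expression under the limit is $(1-\rho)/(1-\rho\omega)$. The general case follows by uniform approximation.

Fix an integer $m\ge\max(1,a_*)$. Let $\Omega$ consist of the $\omega\in\Lambda$ with $|a_l|\le m$ for $1\le l\le d$. It contains $Z$ and is closed under conjugation. Let $\Gamma\subset\mathbb G$ consist of the points whose last $d$ coordinates are multiples of $2\pi/(2m+1)$. Both sets have

$$M=h(2m+1)^d$$

elements.

The Fejér–Korovkin kernel is

$$F_m(x)=\mathrm{const}\cdot\Big|\sum_{u=0}^m\sin\frac{(u+1)\pi}{m+2}\,e^{\mathrm iux}\Big|^2=\sum_{|a|\le m}c_ae^{\mathrm iax},\qquad c_0=1 .$$

Its coefficients satisfy $0\le c_a=c_{-a}\le1$ and $c_1=\cos(\pi/(m+2))$. Integrating $1-\cos ax\le a^2(1-\cos x)$ against $F_m$ gives $1-c_a\le a^2(1-c_1)$. Hence the weights $w_\omega=c_{a_1}\cdots c_{a_d}$ obey

$$0\le1-w_\zeta^2\le\delta_m:=\frac{\pi^2a_*^2}{(m+2)^2},\qquad\zeta\in Z. \tag{6}$$

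For a scalar array $\psi=(\psi_\omega)_{\omega\in\Omega}$ with $\psi_{\bar\omega}=\overline{\psi_\omega}$, define the seminorm

$$[\psi]_m=\frac1M\sum_{s\in\Gamma}\Big|\sum_{\omega\in\Omega}w_\omega\psi_\omega\overline{\chi_\omega(s)}\Big| .$$

The inner sums are real. For $N\ge0$, our relaxation of (2) is

$$
\begin{aligned}
\underline\mu_{N,m}=\min_{q,\,b}\ &\max_i\Big\{\|\Phi_1\|_{(i)}+\sum_j[\Psi_{ij}]_m\Big\}\\
\text{subject to }\ &\Phi_1=P_N(H-Gq),\qquad q=P_Nq,\qquad |q|_1\le R,\\
&\Psi_\omega=H(\omega)-T(\omega)b_\omega-\Phi_1(\omega),\qquad b_{\bar\omega}=\overline{b_\omega}\qquad(\omega\in\Omega).
\end{aligned}\tag{7}
$$

Here $\Phi_1$ stands for the head of the closed loop and $\Psi$ for the frequency samples of its tail. The complex vectors $b_\omega$ are otherwise free.

*Properties of Problem (7):*

P1) For every real scalar $\varphi\in\ell_1$ and every array $\psi$ as above,

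$$[(\varphi(\omega))_{\omega\in\Omega}]_m\le|\varphi|_1,\qquad \int_{\mathbb G}\Big|\sum_{\omega\in\Omega}w_\omega^2\psi_\omega\overline{\chi_\omega}\Big|\le[\psi]_m . \tag{8}$$

P2) Problem (7) is a linear program with $O(N+M)$ variables and constraints, and its minimum is attained.

P3) If $(q,b)$ is feasible for horizon $N$ and $n\le N$, then $(P_nq,b)$ is feasible for horizon $n$, at no greater cost.

*Proof:* P1 is proved in Appendix A. For P2, introduce one slack variable for each absolute value. The program is feasible and bounded below, so it has a solution. In P3, the new head is $P_n\Phi_1$, and the frequency samples of $(I-P_n)\Phi_1$ are added to $\Psi$. By the first inequality in (8), the second term of each row cost grows by no more than the first term shrinks. □

For norm convergence we also use the quadratic program

$$\min_{Q=P_NQ}\ \|P_{N+\nu}(H-TQ)\|_1+\frac1NJ(Q),\qquad J(Q)=|Q|_1+|Q|_2^2, \tag{9}$$

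for $N\ge1$. It has size $O(N)$. Its objective is coercive and strictly convex, so it has a unique solution $Q_F^N$.

## IV. Convergence Properties

We first check that (7) gives lower bounds, and then turn its solution into a controller of nearly the same cost. After that we bound the controller order from below and treat convergence of the solutions. Assumption 2.1 is in force throughout.

### A. A Sequence of Lower Bounds

*Theorem 4.1:* $\underline\mu_{N,m}\le\mu^o$, and $\underline\mu_{N,m}$ is nondecreasing in $N$.

*Proof:* In (2) it suffices to consider $Q$ for which $\Phi=H-TQ$ has norm at most $\|H\|_1$. For such $Q$,

$$|DWQ|_1\le\kappa\|TQ\|_1\le R .$$

Take $q=P_NDWQ$ and $b_\omega=Q(\omega)$. Then $\Phi_1=P_N\Phi$, and $\Psi$ consists of the frequency samples of $(I-P_N)\Phi$. By (8), this feasible point costs at most $\|\Phi\|_1$. Monotonicity follows from P3. □

### B. Convergence of the Upper Bounds

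The first lemma restores the factor $D$ at a bounded cost in degree. It is a rational form of the classical fact that finite sets admit spectral synthesis in the Wiener algebra [13]; compare [7]. Its proof is in Appendix B.

*Lemma 4.1:* Let $x$ be a stable rational $r$-vector and let $\epsilon>0$. There is a stable rational $Q$ with $\deg Q\le\deg x+C$ and

$$\|TQ-Gx\|_1\le g\beta\operatorname{res}(x)+\epsilon .$$

The second lemma is the main step. It realizes the relaxed tail with $M$ additional poles.

*Lemma 4.2:* Let $(q,b)$ be feasible for (7), with head $\Phi_1$ and cost $\gamma$. Let $\tilde q$ be any stable rational $r$-vector, and put $e=H-G\tilde q-\Phi_1$. For every $\epsilon>0$ there is a stable rational $Q$ with $\deg Q\le\deg\tilde q+M+C$ and

$$\|H-TQ\|_1\le\gamma+2\|e\|_1+g\beta\delta_m|\tilde q|_1+\epsilon .$$

*Proof:* Put $v_\omega=D(\omega)W(\omega)b_\omega-\tilde q(\omega)$. The definitions of $e$ and $\Psi$ give

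$$G(\omega)v_\omega=e(\omega)-\Psi_\omega . \tag{10}$$

For $0<\rho<1$, let

$$y_\rho(\lambda)=(1-\rho)\sum_{\omega\in\Omega}\frac{w_\omega^2v_\omega}{1-\rho\bar\omega\lambda}. \tag{11}$$

This vector is real and stable, and its degree is at most $M$. For $t\ge\nu$,

$$(Gy_\rho)[t]=(1-\rho)\rho^t\sum_{\omega\in\Omega}w_\omega^2\,G(\omega/\rho)v_\omega\,\bar\omega^t .$$

As $\rho\uparrow1$, the first $\nu$ samples tend to zero. Replacing $G(\omega/\rho)$ by $G(\omega)$ changes the $\ell_1$ norm by an amount that also tends to zero. Since $\bar\omega^t=\overline{\chi_\omega(t\tau)}$, equations (5), (8) and (10) give

$$\lim_{\rho\uparrow1}|(Gy_\rho)_{ij}|_1=\int_{\mathbb G}\Big|\sum_{\omega}w_\omega^2\big(G(\omega)v_\omega\big)_{ij}\overline{\chi_\omega}\Big|\le[\Psi_{ij}]_m+|e_{ij}|_1 .$$

Set $x_\rho=\tilde q+y_\rho$, so that $H-Gx_\rho=\Phi_1+e-Gy_\rho$. Summing the last estimate along each row yields

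$$\limsup_{\rho\uparrow1}\|H-Gx_\rho\|_1\le\gamma+2\|e\|_1 .$$

Now suppose $p_k(\zeta)=0$. Then $(v_\zeta)_k=-\tilde q_k(\zeta)$, and (11) gives $y_\rho(\zeta)\to w_\zeta^2v_\zeta$. The $k$th entry of $x_\rho(\zeta)$ therefore tends to $(1-w_\zeta^2)\tilde q_k(\zeta)$. By (6),

$$\limsup_{\rho\uparrow1}\operatorname{res}(x_\rho)\le\delta_m|\tilde q|_1 .$$

Fix $\rho$ close enough to $1$ and apply Lemma 4.1 to $x_\rho$. □

It remains to make $e$ small, which we do by choosing where the head ends.

*Lemma 4.3:* Let $F$ be $G$ or $T$, let $x\in\ell_1$, and let $N\ge1$. Some integer $n$ with $N/2<n\le N$ satisfies

$$\|(I-P_n)(H-FP_nx)\|_1\le\eta_N+\frac{2g\nu}{N}\sum_{t\ge N/2-\nu}|x[t]|_1 .$$

*Proof:* Only the samples $x[t]$ with $n-\nu\le t<n$ affect $(I-P_n)FP_nx$. The left side is thus at most $\eta_N+g\sum_{n-\nu\le t<n}|x[t]|_1$. There are at least $N/2$ choices of $n$, and each $t$ lies in at most $\nu$ of these windows. Averaging over $n$ proves the claim. □

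*Theorem 4.2:* For $N\ge1$ and $m\ge\max(1,a_*)$, let

$$\Delta_{N,m}=2\eta_N+\frac{4g\nu R}{N}+\frac{\pi^2a_*^2g\beta R}{(m+2)^2}.$$

Then

$$\underline\mu_{N,m}\le\mu^o\le\underline\mu_{N,m}+\Delta_{N,m}. \tag{12}$$

For every $\epsilon>0$, a solution of (7) yields a stable rational $Q$ with

$$\deg Q\le C(N+M),\qquad\|H-TQ\|_1\le\underline\mu_{N,m}+\Delta_{N,m}+\epsilon, \tag{13}$$

where $C$ does not depend on $N$, $m$ or $\epsilon$. For a one-block problem, (12) and (13) also hold with $C(\varrho^N+m^{-2})$ in place of $\Delta_{N,m}$, for some $\varrho<1$ depending on the problem.

*Proof:* Let $(q,b)$ solve (7), and choose $n$ by Lemma 4.3 with $F=G$ and $x=q$. By P3, $(P_nq,b)$ is feasible for horizon $n$ and costs at most $\underline\mu_{N,m}$.

Apply Lemma 4.2 to this point with $\tilde q=P_nq$. Then $e=(I-P_n)(H-GP_nq)$, so

$$\|e\|_1\le\eta_N+2g\nu R/N,\qquad|\tilde q|_1\le R,\qquad\deg\tilde q\le N .$$

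This proves (13). Letting $\epsilon\downarrow0$ and using Theorem 4.1 gives (12). The one-block statement is proved in Appendix C. □

*Corollary 4.1:* For $0<\epsilon<1/2$, a linear program of size $O(\epsilon^{-1}+\epsilon^{-d/2})$ gives a lower bound on $\mu^o$ and a stabilizing controller of order $O(\epsilon^{-1}+\epsilon^{-d/2})$ whose cost exceeds that bound by at most $\epsilon$. For one-block problems, the term $\epsilon^{-1}$ may be replaced by $\log(1/\epsilon)$.

*Proof:* Take $m$ of order $\epsilon^{-1/2}$. Take $N$ of order $\epsilon^{-1}$, or of order $\log(1/\epsilon)$ in the one-block case. □

*Remark 4.1:* For real algebraic data, $\mu^o$ can now be computed to any prescribed accuracy. The Smith form and the set $Z$ can be found exactly. Masser's bound [14] makes it possible to compute a basis for the multiplicative relations among finitely many algebraic numbers, and this basis gives (3). Rational upper bounds for the constants in $\Delta_{N,m}$ follow from partial fraction expansions and Lagrange interpolation. With $R$ rational, (7) has algebraic coefficients and can be solved exactly.

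### C. A Lower Bound on the Controller Order

The term $\epsilon^{-d/2}$ in Corollary 4.1 cannot be lowered by any design method.

*Theorem 4.3:* For every $d\ge1$ there are a scalar problem of rank $d$ and a constant $c>0$ such that every stabilizing linear time-invariant controller of order $n$ has cost at least

$$\mu^o+c\,(n+1)^{-2/d}.$$

The proof is in Appendix D. Duplicating the regulated output gives a two-block problem with the same costs. The order in Corollary 4.1 is therefore optimal in the worst case, up to a constant factor, for multiblock problems with $d\ge2$ and for one-block problems with $d\ge1$.

### D. Strong Convergence of the Suboptimal Solutions

Let $\mathcal O$ be the set of minimizers of (2). We use one compactness fact repeatedly. A bounded sequence in $\ell_1$ has a subsequence that converges sample by sample. Along such a subsequence, $\|H-TQ\|_1$, $|Q|_1$ and $|Q|_2$ are lower semicontinuous, by Fatou's lemma.

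If $Z$ is empty, then $\mathcal O$ is nonempty. Indeed, $D=I$, so $WQ$ stays bounded along a minimizing sequence. Any samplewise limit $q$ gives the minimizer $W^+q$.

*Theorem 4.4:* The solutions of (9) satisfy $\|H-TQ_F^N\|_1\to\mu^o$. Moreover:

1. If $\mathcal O\ne\emptyset$, then $J$ has a unique minimizer $Q^*$ on $\mathcal O$, and
$$|Q_F^N-Q^*|_1\to0,\qquad\|H-TQ_F^N\|_1=\mu^o+o(1/N).$$
2. If $\mathcal O=\emptyset$, then $|Q_F^N|_1\to\infty$.

*Proof:* When $Q=P_NQ$, the first term in (9) differs from $\|H-TQ\|_1$ by at most $\eta_N$. Now fix any $Q\in\ell_1$. Lemma 4.3 gives $n\le N$ with

$$\|H-TP_nQ\|_1\le\|H-TQ\|_1+o(1/N).$$

Also $J(P_nQ)\le J(Q)$. Comparing $Q_F^N$ with $P_nQ$ in (9), we obtain

$$\|H-TQ_F^N\|_1+\frac{J(Q_F^N)}N\le\|H-TQ\|_1+\frac{J(Q)}N+o(1/N). \tag{14}$$

Since $Q$ is arbitrary, the costs converge to $\mu^o$. Every samplewise limit of a bounded subsequence therefore lies in $\mathcal O$. This proves statement 2.

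Suppose $\mathcal O\ne\emptyset$. By compactness, $J$ attains its minimum on $\mathcal O$. The minimizer $Q^*$ is unique because $\mathcal O$ is convex and $J$ is strictly convex. Taking $Q=Q^*$ in (14) gives

$$0\le N\big(\|H-TQ_F^N\|_1-\mu^o\big)\le J(Q^*)-J(Q_F^N)+o(1). \tag{15}$$

Hence $\limsup J(Q_F^N)\le J(Q^*)$. The sequence is bounded, and each samplewise limit point is an element of $\mathcal O$ with $J\le J(Q^*)$. So the whole sequence converges samplewise to $Q^*$.

Both terms of $J$ are lower semicontinuous, and their sum has upper limit at most $J(Q^*)$. Each term must therefore converge. Samplewise convergence together with $|Q_F^N|_1\to|Q^*|_1$ implies convergence in $\ell_1$. Finally, the right side of (15) tends to zero. □

The two constructions can be merged. Let $m=\lceil\sqrt N+a_*\rceil$ and $\underline\mu_N=\underline\mu_{N,m}$. Set $Q^N=Q_F^N$ if

$$\|H-TQ_F^N\|_1\le\underline\mu_N+\Delta_{N,m}+1/N .$$

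Otherwise, let $Q^N$ be the parameter in (13) with $\epsilon=1/N$.

*Theorem 4.5:* Under Assumption 2.1 alone, $Q^N$ is stable and rational, $\deg Q^N=O(N+N^{d/2})$, and

$$\underline\mu_N\le\mu^o\le\|H-TQ^N\|_1\le\underline\mu_N+C/N .$$

The sequence $Q^N$ converges in $\ell_1$ if and only if (2) has a minimizer. In that case $Q^N\to Q^*$, and the closed loops converge in norm to $H-TQ^*$.

*Proof:* The bounds follow from Theorem 4.2 and the selection rule. If $\mathcal O\ne\emptyset$, then (12) and Theorem 4.4 show that $Q^N=Q_F^N$ for all large $N$, which gives convergence. Conversely, an $\ell_1$ limit of $Q^N$ has cost $\mu^o$ by continuity. □

## V. Examples

*Example 5.1 (the usual lower bounds stall):* Let

$$H=V=\begin{bmatrix}1&1-\lambda\end{bmatrix},\qquad U=1-\lambda+\lambda^2 .$$

The zeros are $\zeta=e^{\mathrm i\pi/3}$ and $\bar\zeta$, so $h=6$ and $d=0$. We may take $G=H$, $D=U$ and $W=1$. The closed loops are $[\varphi\ \ (1-\lambda)\varphi]$ with $\varphi=1-UQ$. The polynomial $\varphi=(\lambda^5+\lambda^6+\lambda^7)/2$ has $\varphi(\zeta)=1$, so it is achievable. Its cost is $5/2$.

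Here $[\cdot]_m$ is the $\ell_1$ norm after reduction modulo $\lambda^6-1$. For $N=0$, Problem (7) minimizes the sum of these norms of $f$ and $(1-\lambda)f$ over real polynomials with $f(\zeta)=1$. Further reduction modulo $\lambda^3+1$ does not increase either norm, and it brings $f$ to the form $(1+u)-u\lambda+u\lambda^2$. The cost is thus at least

$$|1+u|+4|u|+2|1+2u|\ \ge\ (1+u)-4u+\tfrac32(1+2u)=\tfrac52 .$$

By Theorem 4.1, $\underline\mu_{N,m}=\mu^o=5/2$ for every $N$.

FME keeps the conditions $\Phi(\zeta)=H(\zeta)$ and finitely many samples of the equation $\Phi_{12}=(1-\lambda)\Phi_{11}$. For large $k$, the sequence $[\lambda^{6k}\ \ \lambda^{6k+5}]$ meets all of these constraints. So the FME bounds never exceed $2$.

A dual feasible sequence $x$ that tends to zero, such as the $\ell_2$ sequences used in [1], does worse. Its image $y$ under the adjoint of $G$ satisfies $y[t]-y[t+1]+y[t+2]=0$. Hence $y$ is periodic, and since it tends to zero it vanishes. The resulting bound is $\langle H,x\rangle=y[0]=0$.

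*Example 5.2 (FIR design has no rate):* For $0<\theta<\pi$, let $V=1$ and

$$U=(1-\lambda)(1-2\lambda\cos\theta+\lambda^2).$$

Let $H$ be the real polynomial of degree at most two with $H(1)=1$ and $H(e^{\pm\mathrm i\theta})=-1$. Every closed loop has $\Phi(1)=1$, so $\mu^o\ge1$.

If $\theta/\pi$ is irrational, choose $t$ with $e^{\mathrm it\theta}$ close to $-1$. Lemma 4.1, applied with $G=1$ and $x=H-\lambda^t$, shows that $\mu^o=1$.

For any $\theta$, every closed loop satisfies $\sum_t\Phi[t](1+\cos t\theta)=0$. If $\|\Phi\|_1=1+\epsilon$, its positive and negative parts have masses $1+\epsilon/2$ and $\epsilon/2$. Consequently

$$\epsilon\ge\inf\{1+\cos t\theta:\ \Phi[t]\ne0\}. \tag{16}$$

At $\theta=2\pi a/b$ with $b$ odd, the right side is at least $1-\cos(\pi/b)$. Thus $\mu^o$ is discontinuous in $\theta$, which explains why the method needs exact information about the zeros.

Now let $\epsilon_N\to0$ be any positive sequence. For each $k$, consider the set of $\theta$ such that

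$$\min_{0\le t\le N+2}(1+\cos t\theta)>\epsilon_N\quad\text{for some }N\ge k .$$

This set is open. It is also dense, since it contains all the rational angles just mentioned. By Baire's theorem, some $\theta$ with $\theta/\pi$ irrational lies in all these sets. For this $\theta$ and infinitely many $N$, (16) shows that every FIR parameter of length $N$ misses $\mu^o$ by more than $\epsilon_N$. On the same problem, Corollary 4.1 gives controllers of order at most $n$ with error $O(n^{-2})$.

## VI. Conclusion

Sampling the tail of the closed loop at products of the unit circle zeros gives converging two-sided bounds for every multiblock $\ell_1$ problem with stable rational data. The gap and the controller order have a priori estimates, and the order estimate is sharp for $d\ge2$. A regularized FIR program adds norm convergence of the whole sequence whenever an optimal parameter exists.

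Some questions are not settled here. We do not know whether order $\epsilon^{-1}$ is necessary for multiblock problems with $d\le1$. The poles in (11) and in Appendix B approach the unit circle, and we give no stability margin for them. We also give no rate for the norm convergence in Theorem 4.4.

## Appendix

### A. Proof of P1)

Let $K=\sum_{\omega\in\Omega}w_\omega\chi_\omega$. Then $K(x)=h\prod_{l=1}^dF_m(x_l)$ when $x_0=0$, and $K(x)=0$ otherwise. In particular $K\ge0$.

The characters $\chi_\omega$ with $\omega\in\Omega$ are orthonormal for the uniform measure on $\Gamma$, because their last $d$ exponents differ by at most $2m$. Hence

$$\int_{\mathbb G}K=1,\qquad\frac1M\sum_{s\in\Gamma}K(x-s)=1\quad\text{for all }x .$$

For the first inequality in (8), note that

$$\sum_\omega w_\omega\varphi(\omega)\overline{\chi_\omega(s)}=\sum_t\varphi[t]K(t\tau-s).$$

Take absolute values and average over $s\in\Gamma$.

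For the second, put $f(s)=\sum_\omega w_\omega\psi_\omega\overline{\chi_\omega(s)}$. Orthonormality gives

$$\sum_\omega w_\omega^2\psi_\omega\overline{\chi_\omega(x)}=\frac1M\sum_{s\in\Gamma}f(s)K(s-x).$$

Take absolute values and integrate over $x$. □

### B. Proof of Lemma 4.1

Take $c$ from (4) and put $x'=x-c$. For $0<\sigma<1$, define

$$Q_\sigma=W^+\operatorname{diag}\big(1/p_k(\sigma\lambda)\big)\,x' .$$

This vector is real, rational and stable. Its degree is at most $\deg x+C$, with $C$ independent of $\sigma$. Moreover,

$$TQ_\sigma=G\operatorname{diag}\big(p_k(\lambda)/p_k(\sigma\lambda)\big)\,x' .$$

The ratio $p_k(\lambda)/p_k(\sigma\lambda)$ is the product, over the zeros $\zeta$ of $p_k$ with multiplicity, of

$$u_\zeta=\frac{1-\bar\zeta\lambda}{1-\sigma\bar\zeta\lambda}=1-\frac{(1-\sigma)\bar\zeta\lambda}{1-\sigma\bar\zeta\lambda},\qquad|u_\zeta|_1\le2 .$$

Since $x'_k(\zeta)=0$, we can write $x'_k=(1-\bar\zeta\lambda)f$ with $f$ stable, rational and possibly complex. Then

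$$|(u_\zeta-1)x'_k|_1=(1-\sigma)|u_\zeta f|_1\le2(1-\sigma)|f|_1 .$$

A product of the $u_\zeta$, minus one, telescopes into terms $u_\zeta-1$ multiplied by uniformly bounded factors. Thus $\|TQ_\sigma-Gx'\|_1\to0$ as $\sigma\uparrow1$, whatever the multiplicities. The lemma follows from $\|Gc\|_1\le g\beta\operatorname{res}(x)$. □

### C. Proof of Theorem 4.2 for One-Block Problems

Here $G$ is square, and the two-sided impulse response of $G^{-1}$ decays geometrically in both directions. Let $(q,b)$ solve (7), and put

$$e_0=H-Gq-\Phi_1 .$$

This sequence vanishes before time $N$, and $\|e_0\|_1\le\|H\|_1+gR$. Split the two-sided sequence $G^{-1}e_0$ into its parts $f_-$ on $t<0$ and $f_+$ on $t\ge0$. Then $|f_+|_1\le C$ and $|f_-|_1\le C\varrho^N$ for some $\varrho<1$.

Take $\tilde q=q+f_+$, so that $|\tilde q|_1\le C$. This is the causal part of $G^{-1}(H-\Phi_1)$, so it is stable and rational with degree at most $N+C$. Finally,

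$$e=H-G\tilde q-\Phi_1=e_0-Gf_+=Gf_-$$

has norm at most $C\varrho^N$. Lemma 4.2 and (6) complete the proof. □

### D. Proof of Theorem 4.3

Let $\vartheta=2^{1/(d+1)}$ and $\alpha_l=\vartheta^l$ for $1\le l\le d$. The numbers $1,\alpha_1,\dots,\alpha_d$ are linearly independent over $\mathbb Q$. Write $\langle x\rangle$ for the distance from $x$ to the nearest integer. There is $c_0>0$ such that

$$\max_l\langle k\alpha_l\rangle\ge c_0k^{-1/d}\qquad\text{for all integers }k\ge1 . \tag{17}$$

This is classical [15], and we recall the argument. Let $u_0=k$, let $u_l$ be the integer nearest to $k\alpha_l$, and let $\delta$ be the left side of (17). The algebraic integer $\sum_{l=0}^du_l\vartheta^{d-l}$ is nonzero and has modulus $O(k)$. Its other $d$ conjugates replace $\vartheta$ by $\vartheta z$, where $z^{d+1}=1$ and $z\ne1$. They have modulus $O(\delta)$ because $\sum_{l=0}^dz^l=0$. The product of all the conjugates is a nonzero integer, which gives (17).

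Set

$$U=(1-\lambda)\prod_{l=1}^d\big(1-2\lambda\cos2\pi\alpha_l+\lambda^2\big),\qquad H=\frac{1-U}{\lambda},\qquad V=1 .$$

Both $U$ and $H$ are polynomials. The set $Z$ consists of $1$ and the points $e^{\pm2\pi\mathrm i\alpha_l}$, so the rank is $d$. Take the plant with regulated output $Hw-Uu$ and measurement $w$. Its stabilizing controllers are stable, and the controller is $Q$ itself.

Every closed loop has $\Phi(\zeta)=1/\zeta$ on $Z$, so $\mu^o\ge1$. By Dirichlet's theorem, there are $t\ge0$ with all the $\zeta^{t+1}$ arbitrarily close to $1$. Lemma 4.1, applied with $G=1$ and $x=H-\lambda^t$, gives $\mu^o=1$.

Consider a stabilizing controller of order $n$, and write $\|\Phi\|_1=1+\epsilon$. The positive and negative parts of $\Phi$ have masses $1+\epsilon/2$ and $\epsilon/2$. Put

$$f[t]=\sum_{l=1}^d\big(1-\cos2\pi(t+1)\alpha_l\big)\in(0,2d].$$

The interpolation conditions give $\sum_t\Phi[t]f[t]=0$. It follows that $\epsilon>0$ and

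$$\sum_t\max(\Phi[t],0)\,f[t]\le d\epsilon .$$

Let $S=\{t\ge0:f[t]\le4d\epsilon\}$. The positive mass outside $S$ is at most $1/4$. Write $\Phi_S$ and $\Phi_{S^c}$ for the restrictions of $\Phi$ to $S$ and to its complement. Then

$$|\Phi_S|_1\ge\tfrac34+\tfrac\epsilon2>\tfrac14+\tfrac\epsilon2\ge|\Phi_{S^c}|_1 . \tag{18}$$

Since $1-\cos2\pi x\ge8\langle x\rangle^2$, each $t\in S\cup\{-1\}$ satisfies $\langle(t+1)\alpha_l\rangle\le\sqrt{d\epsilon/2}$ for all $l$. By (17), distinct elements of $S\cup\{-1\}$ differ by at least

$$L=\big(c_0^2/(2d\epsilon)\big)^{d/2}.$$

We can write $\Phi=A/B$ with polynomials $A$ and $B\ne0$ of degree at most $n'=n+2d+1$. Suppose $L>n'+1$. Then every element of $S$ exceeds $n'$, and the shifted polynomials $\lambda^tB$ with $t\in S$ have disjoint supports. So $B\Phi_S$ is supported on $t>n'$ and has norm $|B|_1|\Phi_S|_1$.

On $t>n'$, the sequence $B\Phi=A$ vanishes, so $B\Phi_S=-B\Phi_{S^c}$ there. Therefore

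$$|B|_1|\Phi_S|_1\le|B\Phi_{S^c}|_1\le|B|_1|\Phi_{S^c}|_1,$$

which contradicts (18). We conclude that $L\le n+2d+2$, that is,

$$\epsilon\ge\frac{c_0^2}{2d}\,(n+2d+2)^{-2/d}.$$

Since $n+2d+2\le(2d+2)(n+1)$, the theorem follows. □
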